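# Matching Lower Bounds for Hybrid-Order Split Learning with Small Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid-order split learning (HOSL) trains $d_c$ client parameters from loss values and the server parameters by backpropagation. Its reported nonconvex rate is $O(\sqrt{d_c/TQ})$ after $T$ rounds with $Q$ perturbations each. Known unconstrained lower bounds of this form need a dimension that grows polynomially with the inverse accuracy, so they leave room for faster methods when the client is small. We consider $L$-smooth objectives with initial gap $\Delta$, mini-batch gradient noise bounded by $\sigma_c$ on the client and $\sigma_s$ on the server, black-box access, and a server of unrestricted dimension. We prove that the minimax expected squared gradient norm is

$$\Theta\Big(\min\Big\{L\Delta,\ \frac{\kappa L\Delta}{T}+\sqrt{\frac{L\Delta(\kappa\sigma_c^2+\sigma_s^2)}{T}}\Big\}\Big),\qquad \kappa=1+\frac{d_c}{Q},$$

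provided that $\sigma_c\le\sigma_s$ or $d_c\ge C\log(2TQ)$. The first case covers every client dimension and every horizon, and the second allows a noiseless server. Suitably tuned HOSL attains the rate. Its speedup in $Q$ ends at $Q\approx d_c$, and the published bound is false for large $Q$. If $d_c$ is at least logarithmic in the total number of calls, the lower bound on client forward passes also holds when activations and cut-layer gradients are visible. If each mini-batch loss is smooth and $0<\sigma_c\le\sigma_s$, the optimal rate for large $T$ improves to $\Theta\big((L\Delta(\kappa\sigma_c+\sigma_s)/T)^{2/3}\big)$.

## I. Introduction

Split learning places the first layers of a model on a client and the rest on a server. Lnu et al. [1] proposed HOSL, in which the client makes zeroth-order (ZO) updates and the server makes first-order (FO) updates. The client then stores no activations for backpropagation. Their analysis reports the rate $O(\sqrt{d_c/TQ})$, which involves only the client dimension, and they recommend keeping that dimension small.

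It is natural to ask whether this rate is optimal, but existing lower bounds do not reach the regime that HOSL is designed for. Xia and Yuan [4] proved that ZO methods need $\Omega(d\epsilon^{-4})$ evaluations to find an $\epsilon$-stationary point in dimension $d$. Their proof assigns a new orthogonal direction to each of about $\epsilon^{-2}$ stages and requires $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. A fixed client eventually runs out of such directions. One might therefore hope to pay for the client's dimension a limited number of times and then continue at the FO rate. This leads to our question.

> *Q: When the client is small and the server has gradients, must the factor $d_c$ be paid throughout training?*

We show that it must, under either of two conditions. Our hard instance keeps a long chain of stages on the server. Each completed stage poses a new estimation problem in the *same* client coordinates, so the number of stages is not limited by $d_c$.

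All results concern black-box algorithms, smooth objectives with bounded gradient noise, and servers of unrestricted dimension. Our contributions are as follows.

- We determine the minimax rate up to universal constants when $\sigma_c\le\sigma_s$ or $d_c\ge C\log(2TQ)$ (Theorem IV.3). The lower bounds allow randomization, arbitrary query points and reuse of mini-batches. They also show that Corollary IV.4 of [1] fails for large $Q$.
- We bound the number of client forward passes when the algorithm sees the activations and can differentiate the server model at inputs of its choice (Theorem IV.4). This requires $d_c$ to be at least logarithmic in the total number of calls.
- We show how much smooth mini-batch losses help. For $0<\sigma_c\le\sigma_s$ and large $T$, the optimal exponent becomes $2/3$, and the rate still depends on $d_c/Q$ (Theorem IV.5).

## II. Related Work

**Hybrid-Order Split Learning.** HO-SFL [2] sends the cut-layer gradient to the client and obtains the same order of convergence as HOSL. Kou et al. [3] obtain a bound in terms of an effective rank under an additional structural assumption. These works give upper bounds. Dorn et al. [8] prove lower bounds for a mixed value and gradient oracle, for convex-concave saddle-point problems.

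**Zeroth-Order Lower Bounds.** Duchi et al. [7] established the role of the dimension, and of the number of evaluations per sample, in convex problems. The closest work to ours is that of Xia and Yuan [4]. They combine a chain with one estimation task per stage and add up the costs by simulating a truncated instance. We use the same plan. Their samples are Lipschitz, which we do not require, and their dimension must exceed the number of stages, which our client dimension need not. Zhang et al. [5] need only logarithmic dimension, but they treat Goldstein stationarity on a ball, and their instance is unbounded below on the whole space. Peng et al. [6] prove a deterministic lower bound for an oracle that also returns gradient projections, and leave the randomized case open. Corollary IV.6 settles that case in high dimension.

**First-Order Lower Bounds.** Hidden chains and bounded radial maps come from Carmon et al. [9]. Our device for selecting the last completed stage is adapted from Arjevani et al. [10]. The $\sigma_s$ term of our rate has the order proved in [10] under bounded variance. We rederive it for our oracle and do not claim it as a contribution. Recent work obtains $\epsilon^{-2}$ lower bounds for exact FO oracles in fixed dimension [11], [12]. Such bounds do not give the joint dependence on $d_c$, $Q$ and the noise.

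## III. Model and Construction

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

### A. Split Learning

The parameters are $\theta=(\theta_c,\theta_s)\in\mathbb R^{d_c}\times\mathbb R^{d_s}$, with partial gradients $\nabla_c$ and $\nabla_s$. A mini-batch $\xi$ has loss $\mathcal L(\theta;\xi)$, and the objective is $\mathcal L(\theta)=\mathbb E\,\mathcal L(\theta;\xi)$. Mini-batches $\xi_1,\xi_2,\dots$ are independent and identically distributed.

**Definition 1 (Hybrid-Order Algorithm).** In each of $T$ rounds, the algorithm uses its history and private randomness to choose an index $j$ and at most $2Q+1$ points. The index may have been used before. At each point it receives $\mathcal L(\theta;\xi_j)$ and $\nabla_s\mathcal L(\theta;\xi_j)$ exactly. It finally outputs any point $\hat\theta$.

**Definition 2 (HOSL [1]).** Starting at $\theta^0=0$, each round draws a fresh $\xi$ and independent $z_1,\dots,z_Q\sim N(0,I_{d_c})$. It sets $\theta^{t+1}=\theta^t-\eta G(\theta^t)$, where

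$$G_c(\theta)=\frac1Q\sum_{l=1}^Q\frac{\mathcal L(\theta_c+\mu z_l,\theta_s;\xi)-\mathcal L(\theta_c-\mu z_l,\theta_s;\xi)}{2\mu}\,z_l,\qquad G_s(\theta)=\nabla_s\mathcal L(\theta;\xi).$$

### B. Proposed Hard Instance

**1) Building blocks.** Put $r=1/200$. For each $k$, fix a codebook $\mathcal C_k$ of $16^k$ points in the unit ball of $\mathbb R^k$ with mutual distances at least $1/16$. A maximal separated set is at least this large by a volume comparison. Every point lies within $4r$ of at most one codeword.

Fix the following smooth maps, with profiles that do not depend on the dimension.

- A radially nonincreasing bump $b$, equal to $1$ for $\|z\|\le2r$ and to $0$ for $\|z\|\ge3r$.
- A radially nonincreasing bump $w$, equal to $1$ for $\|z\|\le r$ and to $0$ for $\|z\|\ge4r$, with radial slope at most $-1$ on $[2r,3r]$.
- A map $\rho(z)=\varrho(\|z\|)z/\|z\|$, where $0\le\varrho'\le1$, $\varrho(t)=t$ for $t\le2$, and $\varrho$ is constant for $t\ge3$. Its Jacobian $\rho'$ is symmetric and has norm at most $1$.
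- A nonincreasing scalar function $\Gamma$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$.

Their values and first two derivatives are bounded by universal constants.

**2) Hidden data.** Fix integers $d,n\ge1$ and $1\le K\le4^n$. For each stage $i=1,\dots,K$, draw independently:

- an *address* $\alpha_i$, uniform on the $i$-th of $K$ disjoint subsets of $\mathcal C_n$, each of size $4^n$;
- a secret *cell* $u_i$, uniform on $\mathcal C_d$;
- a *key* $v_{i,\omega}$, uniform on $\mathcal C_n$, for every $\omega\in\mathcal C_d$.

The correct key of stage $i$ is $v_i=v_{i,u_i}$.

**3) Mini-batches.** A mini-batch consists of independent vectors $U_i\in\mathbb R^d$ and $V_{i,\omega}\in\mathbb R^n$. For a noise level $\tau>0$, Lemma A.1 supplies laws $\nu_u$ with mean $u$ and support within $3\tau$ of $u$. We use three modes.

- *Exact-key:* $U_i\sim\nu_{u_i}$ and $V_{i,\omega}=v_{i,\omega}$.
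- *Noisy-key:* $U_i\sim\nu_{u_i}$ and $V_{i,\omega}\sim\nu_{v_{i,\omega}}$.
- *Frozen:* $\tau=r/3$, keys are exact, and each $U_i\sim\nu_{u_i}$ is drawn once as part of the instance. The loss is then deterministic.

**4) The loss.** The variables are $a\in\mathbb R^n$, $x\in\mathbb R^d$ and $y=(y_1,\dots,y_K)\in(\mathbb R^n)^K$. Set $\beta_i(a)=b(a-\alpha_i)$, $b_0=1$ and $b_i=b(y_i-v_i)$. Define

$$t_i=\sum_{l=i}^K b_l,\qquad \pi_i=\Gamma(t_i)-\Gamma(t_{i-1}),\qquad \Lambda(y)=\sum_{i=1}^K\pi_i\alpha_i .$$

For universal constants $A\gg B\gg D\gg1$, let

$$h_1=\tfrac12\|x\|^2-\sum_i\beta_i(a)\langle U_i,\rho(x)\rangle,\qquad h_2=\sum_{i,\omega}\beta_i(a)\,b(x-\omega)\,V_{i,\omega},$$

$$\begin{aligned}S(a,h_1,h_2,y)={}&\sum_i\Big[\tfrac12\|y_i\|^2-A\,w(y_i-v_i)-\beta_i(a)\langle h_2,\rho(y_i)\rangle\Big]\\&+B\Big[\tfrac12\|a\|^2-\langle\Lambda(y),\rho(a)\rangle\Big]+Dh_1 .\end{aligned}$$

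The mini-batch loss is $f(a,x,y;\xi)=S(a,h_1,h_2,y)$, and $F$ denotes its mean over $\xi$.

**5) One stage.** Suppose $y_{i-1}$ lies in its well around $v_{i-1}$ and no later block lies in its own. Then $\Lambda$ pulls $a$ to $\alpha_i$. At that address, $h_1$ pulls $x$ to $u_i$, but a loss value reveals only one linear measurement of $U_i$. Once $x$ is in the correct cell, $h_2$ pulls $y_i$ into the next well. Other cells pull it toward decoy keys. Entering the well switches $\Lambda$ to $\alpha_{i+1}$, and the same variable $x$ faces a new secret.

## IV. Convergence Analysis

We use the smoothness and noise conditions stated in [1], together with a bound on the initial gap.

**Assumption IV.1 (Smoothness and Gap).** The objective $\mathcal L$ has an $L$-Lipschitz gradient, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption IV.2 (Bounded Noise).** Each $\mathcal L(\cdot;\xi)$ is continuously differentiable. For all $\theta$ and $\xi$,

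$$\|\nabla_c\mathcal L(\theta;\xi)-\nabla_c\mathcal L(\theta)\|\le\sigma_c,\qquad \|\nabla_s\mathcal L(\theta;\xi)-\nabla_s\mathcal L(\theta)\|\le\sigma_s .$$

Let $\mathcal R$ be the infimum over hybrid-order algorithms of the worst-case value of $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2$. The worst case ranges over all finite $d_s$ and all instances satisfying both assumptions. The algorithm knows all dimensions and constants. With $\kappa=1+d_c/Q$, put

$$\Phi(\sigma)=\min\Big\{L\Delta,\ \frac{\kappa L\Delta}{T}+\sqrt{\frac{L\Delta(\kappa\sigma^2+\sigma_s^2)}{T}}\Big\}.$$

### A. The Minimax Rate

**Theorem IV.3.** *For all integers $d_c,Q,T\ge1$, all $L,\Delta>0$ and all $\sigma_c,\sigma_s\ge0$:*

*(a) $\mathcal R\le C\Phi(\sigma_c)$. This is attained by a uniformly random iterate of suitably tuned HOSL, or by the initial point.*

*(b) $\mathcal R\ge c\,\Phi(\min\{\sigma_c,\sigma_s\})$.*

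*(c) If $d_c\ge C\log(2TQ)$, then $\mathcal R\ge c\,\Phi(\sigma_c)$.*

*Hence $\mathcal R=\Theta(\Phi(\sigma_c))$ whenever $\sigma_c\le\sigma_s$ or $d_c\ge C\log(2TQ)$.*

The term $\kappa L\Delta/T$ is the cost of learning client directions without noise. The square-root term shows that client variance is multiplied by $\kappa$, while server variance is not. At error level $\epsilon^2$, the hard instances have $d_s=O(L\Delta\epsilon^{-2}\log(2TQ))$.

**Remark 1.** Take $L=\Delta=\sigma_c=\sigma_s=1$ and $Q\le d_c$. For all sufficiently small $\epsilon$, reaching error $\epsilon^2$ requires $TQ=\Theta(d_c\epsilon^{-4})$, with no restriction on $d_c$. Table I compares this with earlier work.

**Table I.** Evaluations needed for error $\epsilon^2$, with other constants fixed and $Q\le d_c$.

| Result | Bound | Condition on the ZO dimension |
|---|---|---|
| HOSL [1], HO-SFL [2] | $O(d_c\epsilon^{-4})$ | none |
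| Xia and Yuan [4], no server | $\Omega(d_c\epsilon^{-4})$ | $d_c\gtrsim\epsilon^{-2}\log(1/\epsilon)$ |
| Theorem IV.3(b), $\sigma_s=\sigma_c$ | $\Omega(d_c\epsilon^{-4})$ | none |
| Theorem IV.3(c), $\sigma_s=0$ | $\Omega(d_c\epsilon^{-4})$ | $d_c\gtrsim\log(1/\epsilon)$ |

**Remark 2.** Corollary IV.4 of [1] cannot hold for all $Q$. Take $L=\Delta=\sigma_c=1$, $\sigma_s=0$ and $T=Q=d_c^2$ with $d_c$ large. Its step-size conditions are met, and it gives error at most $9d_c^{-3/2}$. Part (c) gives error at least $c/d_c$ for every algorithm. The variance lemma of [1] treats the $Q$ estimates as uncorrelated, although they share a mini-batch. For $Q\le d_c$, part (a) confirms the reported order in $d_c$, $T$ and $Q$.

### B. Richer Communication

Consider split losses $\mathcal L(\theta;\xi)=S(h(\theta_c;\xi),\theta_s)$ with $h$ and $S$ unknown. A *client call* returns $h(\theta_c;\xi_j)$ at any chosen $\theta_c$ and $j$. A *server call* returns $S$ and its full gradient at any chosen pair $(h,\theta_s)$, including synthetic activations.

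**Theorem IV.4.** *Suppose an adaptive randomized algorithm makes at most $M$ calls, of which at most $J\ge1$ are client calls. If $d_c\ge C\log(2M)$, there is a split loss of cut width $O(\log 2M)$, satisfying Assumptions IV.1 and IV.2 with $\sigma_s=0$, on which*

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge c\min\Big\{L\Delta,\ \frac{d_cL\Delta}{J}+\sigma_c\sqrt{\frac{d_cL\Delta}{J}}\Big\}.$$

**Remark 3.** This model covers the information exchanged in single-client HO-SFL [2]. Under these assumptions, a narrow cut, cut-layer gradients and $e^{cd_c}$ server calls together do not improve the worst-case order of client forward passes.

### C. Smooth Mini-Batch Losses

Assumption IV.1 constrains only the mean loss. If each mini-batch loss is smooth, a better rate is possible.

**Theorem IV.5.** *Fix $d_c,Q,L,\Delta$ and $0<\sigma_c\le\sigma_s$, and assume in addition that every $\mathcal L(\cdot;\xi)$ is $L$-smooth. For all $T$ above a threshold depending on these parameters, the minimax error is*

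$$\Theta\Big(\big(L\Delta(\kappa\sigma_c+\sigma_s)/T\big)^{2/3}\Big),$$

*with universal constants.*

The upper bound applies recursive momentum [15] to the HOSL estimator, so the client stores one additional vector.

The construction also answers the question of [6] on randomized algorithms with gradient projections.

**Corollary IV.6.** *Let an $L$-smooth function on $\mathbb R^m$ with gap at most $\Delta$ be accessed by calls that return its value and $k$ chosen directional derivatives at cost $1+k$. Suppose $L\Delta/\epsilon^2\ge C$ and $m\ge C(L\Delta/\epsilon^2)\log(L\Delta/\epsilon^2)$. Any randomized algorithm that finds an $\epsilon$-stationary point of every such function with probability $2/3$ needs a budget of $\Omega(mL\Delta/\epsilon^2)$.*

## V. Conclusion

A large server can force a small ZO client to solve a new estimation problem at every stage of training. As a result, suitably tuned HOSL is minimax optimal under Assumptions IV.1 and IV.2 whenever $\sigma_c\le\sigma_s$ or $d_c\ge C\log(2TQ)$.

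One regime remains open. If $\sigma_s\ll\sigma_c$ and $d_c\ll\log(TQ)$, we only place the rate between $\Phi(\sigma_s)$ and $\Phi(\sigma_c)$. The lower bounds also concern worst-case black-box losses. They do not rule out gains from a known architecture or a low effective rank.

## Appendix

We use Gaussian concentration in its standard form: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

### A. Technical Lemmas

Put $c_0=1/400$.

**Lemma A.1 (Finding a codeword).** *For every $k\ge1$ and $\tau>0$, there are laws $\nu_u$, $u\in\mathcal C_k$, with mean $u$ and support within $3\tau$ of $u$, that have the following property. Let $u$ be uniform on $\mathcal C_k$, and let $U^1,U^2,\dots$ be independent samples from $\nu_u$. Suppose a procedure makes at most $c_0k\tau^2$ adaptive measurements $\langle U^j,q\rangle$ and outputs a list of at most $\ell$ codewords. Then the list contains $u$ with probability at most $1/20+\ell2^{-k}$.*

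*Proof.* Fix the procedure's randomness. By orthogonalizing, padding and relabeling, we may assume three things. It makes exactly $N=\lfloor c_0k\tau^2\rfloor$ measurements. It uses only the first $N$ samples. Its directions on each sample are orthonormal. Let $Y\in\mathbb R^N$ be the answers, and let $\gamma$ be uniform on the unit ball, so that $\mathbb E\gamma\gamma^\top=I/(k+2)$.

In each of two cases, we construct densities $p_\phi$ for $Y$, indexed by $\|\phi\|\le2$, and a function $W(Y)$ such that

$$\mathbb E_\gamma\log p_{u+\gamma}(Y)\ge\log p_u(Y)-W(Y).\tag{1}$$

*Case $\tau<4k$.* Let $\nu_u$ be the law of $u+Z\mathbf 1\{\|Z\|\le3\tau\}$, where $Z\sim N(0,\tau^2I/k)$. The probability that any of the $N$ samples is truncated is at most

$$Ne^{-2k}\le16c_0k^3e^{-2k}\le3c_0 .$$

At this cost we may use untruncated Gaussian samples. With mean $\phi$ and measured directions $q_t$, we have

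$$\log p_\phi(Y)=\text{const}-\frac{k}{2\tau^2}\sum_t(Y_t-\langle\phi,q_t\rangle)^2 .$$

Thus (1) holds with $W=N/(2\tau^2)\le k$.

*Case $\tau\ge4k$.* Let $\nu_\phi$ have density $1+k\langle\phi,U\rangle/\tau^2$ with respect to the uniform law on the sphere of radius $\tau$. This density lies in $[1/2,3/2]$, and the mean is $\phi$. For $\|u\|\le1$, the support is within $\tau+1\le3\tau$ of $u$.

Let $m_j$ be the projection of $U^j$ onto its measured directions. Under $\nu_0$, conditionally on the answers, the vectors $U^j-m_j$ are independent and uniform on centered spheres in the unmeasured subspaces. This follows by induction on the measurements. Hence the density of $Y$ relative to its law under $\nu_0$ is

$$p_\phi(Y)=\prod_j\big(1+k\langle\phi,m_j\rangle/\tau^2\big).$$

The second derivative of $\log(1+t)$ is at least $-4$ on $[-1/2,1/2]$. So (1) holds with $W=2k\tau^{-4}\sum_j\|m_j\|^2$.

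Under $\nu_u$, the conditional law of a sample given the past has density at most $3$ relative to its conditional law under $\nu_0$. A measurement on a sample with $l\le k/2$ earlier measurements therefore has conditional second moment at most $3\tau^2/(k-l)\le6\tau^2/k$. All other measurements belong to at most $2N/k$ samples, each with $\|m_j\|^2\le\tau^2$. Consequently

$$\mathbb E\sum_j\|m_j\|^2\le8N\tau^2/k,\qquad \mathbb EW\le16c_0k,\qquad \Pr(W>k)\le1/25 .$$

*Conclusion.* We use a mixture comparison of the kind familiar from Bayesian regret bounds [13]. Let $\bar p$ be the average of $p_\phi$ over the ball of radius $2$. That ball contains the unit ball around $u$, so Jensen's inequality and (1) give $\bar p\ge2^{-k}e^{-W}p_u$. Therefore

$$\Pr(u\in\text{list},\,W\le k)\le16^{-k}(2e)^k\int\sum_{u\in\text{list}(Y)}\bar p(Y)\le\ell2^{-k}.$$

Adding the exceptional probability in either case proves the lemma. ∎

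For the next two lemmas, write $\bar U_i$ and $\bar V_{i,\omega}$ for the means over mini-batches. We use only that $\|\bar U_i-u_i\|\le r$ and $\|\bar V_{i,\omega}-v_{i,\omega}\|\le r$. This holds in all three modes.

**Lemma A.2 (Regularity).** *The map $\Lambda$ and its first two derivatives are universally bounded. For fixed universal $A,B,D$, there is a universal $C_1$ such that:*

1. *$F$ is $C_1$-smooth, and $F(0)-\inf F\le C_1K$.*
2. *Each $f(\cdot;\xi)$ is $C_1(1+\tau)$-smooth, and $\|\nabla f-\nabla F\|\le C_1\tau$.*
3. *With exact keys, $f-F$ does not depend on $y$.*

*Proof.* The weights $\pi_i$ are nonnegative and sum to at most one, so $\|\Lambda\|\le1$.

Fix $y$ and a unit direction $e=(e_1,\dots,e_K)$, and let primes denote derivatives along $e$. Since $b$ is nonnegative with a Lipschitz gradient,

$$|b_l'|\le C\sqrt{b_l}\,\|e_l\|,\qquad |b_l''|\le C\|e_l\|^2\qquad(l\ge1).$$

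For $0\le i<K$, write

$$\pi_{i+1}=-b_i\int_0^1\frac{d\Gamma}{dt}(t_{i+1}+\lambda b_i)\,d\lambda .$$

If $t_{i+1}>3/4$, this weight vanishes near $y$. The remaining indices, if any, form a final segment starting at some $i_0$, and $\sum_{l\ge i_0}b_l\le7/4$. By Cauchy–Schwarz,

$$\sum_{l\ge i_0}(b_l+|b_l'|+|b_l''|)\le C .$$

In particular, $t_{i+1}'$ and $t_{i+1}''$ are bounded for $i\ge i_0$. It follows that $|\pi_{i+1}'|+|\pi_{i+1}''|\le C(b_i+|b_i'|+|b_i''|)$. Summing bounds the derivatives of $\Lambda$.

The terms $\frac12\|y_i\|^2-Aw(y_i-v_i)$ act on separate blocks. Near any point, at most one $\beta_i$ and one $b(x-\omega)$ are nonzero. The other nonquadratic terms are thus products of a bounded number of maps with bounded values and derivatives. They are linear in $U$ and $V$, whose deviations from their means are at most $6\tau$. This proves the smoothness and noise bounds.

Finally, $F(0)\le0$ and $F\ge-AK-C$. With exact keys, only $h_1$ is random, which gives the last claim. ∎

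**Lemma A.3 (No early stationary point).** *The constants $A,B,D$ can be chosen so that $\|\nabla F(a,x,y)\|\ge r$ whenever $\|y_K-v_K\|>4r$.*

*Proof.* We use the following fact:

$$\|g\|\le1+r\ \text{ and }\ \|z-\rho'(z)g\|\le r\quad\Longrightarrow\quad\|z-g\|\le r.\tag{2}$$

Indeed, the hypotheses give $\|z\|\le2$, where $\rho'=I$. Below, $O(\cdot)$ hides constants independent of $A,B,D$. We choose $D$ large, then $B/D$ large, then $A/B$ large.

Suppose $\|\nabla F\|<r$. Let $k$ be the largest index with $\|y_k-v_k\|\le3r$, or $k=0$ if there is none. Then $k<K$. Put $i=k+1$.

If $k\ge1$ and $\|y_k-v_k\|\ge2r$, the well contributes a vector of norm at least $A$ to $\nabla_{y_k}F$. All other contributions are $O(B)$, which is impossible. So $b_k=1$ and $b_l=0$ for all $l>k$, throughout a neighborhood of $y$. Hence $\Lambda=\alpha_i$ in that neighborhood.

Now $\nabla_aF=B(a-\rho'(a)\alpha_i)+O(D)$. By (2), $\|a-\alpha_i\|\le r$, so $\beta_i(a)=1$.

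Next, $\nabla_xF=D(x-\rho'(x)\bar U_i)+O(1)$. By (2), $\|x-u_i\|\le2r$, so $b(x-u_i)=1$.

It follows that, for some $\lambda\ge0$ coming from the well,

$$\nabla_{y_i}F=y_i-\rho'(y_i)\bar V_{i,u_i}+\lambda(y_i-v_i).$$

If $\|y_i\|>2$, then $\lambda=0$ and this vector has norm at least $1-r$. Otherwise it equals $(1+\lambda)(y_i-v_i)+(v_i-\bar V_{i,u_i})$, whose norm exceeds $3r-r$. Both cases contradict $\|\nabla F\|<r$. ∎

### B. Adding the Costs of the Stages

We give the algorithm a stronger oracle. In each round it submits an index $j$, a set of *probes* $(a,x,y)$, and a list of vectors $q\in\mathbb R^d$ called *measurements*. A probe

- *hits* $i$ if $\|y_i-v_i\|\le4r$;
- *visits* $i$ if $\|a-\alpha_i\|\le4r$;
- *opens* $\omega$ if $\|x-\omega\|\le4r$.

For each probe, the oracle returns $S$ and its gradient at $(a,h_1,h_2,y)$ for all values of $h_1$ and $h_2$. It also returns $h_2(a,x;\xi_j)$ and its Jacobian. If the probe visits $i$, it further returns $i$, $\alpha_i$, and $\langle U_i^j,q\rangle$ for every listed $q$. Superscripts index mini-batches.

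The single measurement $q=\rho(x)$ then determines $h_1$, $f$, $\nabla_af$ and $\nabla_yf$ at a probe. The $d$ coordinate vectors determine $f$ and its full gradient at all probes of the round.

**Proposition A.4.** *Suppose an algorithm uses at most $T$ rounds, $J$ measurements and $P$ probes, counting its output as a probe. Let $n=\lceil\log_2(20(T+2)P)\rceil$ and $K\le T+2$. Assume that one of the following holds:*

*(i) $d\ge n$;*

*(ii) $d\ge8$, the mode is noisy-key or frozen, and every round has at least as many measurements as probes.*

*If $K=T+2$ or $J\le c_0Kd\tau^2/2$, then the output satisfies $\|\nabla F\|\ge r$ with probability at least $1/2$. The probability includes the draw of the instance.*

*Proof.* **Step 1: A truncated run.** Keep a counter $i$, initially $1$. If a submitted probe hits $i$, increase the counter by one, at most once per round. If it reaches $K+1$, the run stops and *wins*.

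Otherwise, answer the round from the instance truncated at the updated counter $i$. The truncation sets $w(y_l-v_l)$ and $b_l$ to zero for $l\ge i$. It also sets $\beta_l$ to zero, and reports no visit, for $l>i$. Treat the output as a final unanswered probe.

These replies do not depend on stages after $i$. They depend on stage $i$ only through $\alpha_i$, the measurements of $U_i^j$, and the vectors $V_{i,\omega}^j$ for opened cells $\omega$.

Call the run *bad* if, for some $l$, a probe submitted while the counter is below $l$ hits or visits $l$. Until the counter reaches $l$, the run is independent of stage $l$. Therefore

$$\Pr(\text{bad})\le2KP4^{-n}\le1/10 .$$

If the run is not bad, all deleted terms vanish near every answered probe, so its replies are the true replies. If it also does not win, its output does not hit $K$, and Lemma A.3 applies. It remains to show that $\Pr(\text{win})\le2/5$. For $K=T+2$, winning is impossible because there are at most $T+1$ increments.

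**Step 2: One stage.** Put $N_0=c_0d\tau^2$. Call stage $i$ *cheap* if the counter leaves $i$ after at most $N_0$ measurements have been answered at that counter value. We claim that this has probability at most $1/5$.

Condition on the history when the counter reaches $i$, on all data of earlier stages, and on $\alpha_i$. The cell, keys and samples of stage $i$ retain their original law. Continue the run with the counter held at $i$, ignoring hits. Stop just before a reply would bring this stage's measurement count above $N_0$. If the stage is cheap, some probe submitted in this continuation hits $i$.

With exact keys, including the frozen mode, call a cell *exhausted* once it has been opened in an answered round of the continuation. With noisy keys, call it exhausted once this has happened on more than $c_0\tau^2$ distinct mini-batches.

Under (i), at most $P\le2^d/20$ cells are exhausted. Under (ii), at most $N_0$ probes are answered, so at most $d\le2^d/20$ cells are exhausted. In the frozen mode this uses $N_0\le d$.

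The continuation depends on $u_i$ only through at most $N_0$ measurements, because the keys are independent of $u_i$. In the frozen mode these measurements all concern one sample. Applying Lemma A.1 to the list of exhausted cells gives

$$\Pr(u_i\text{ is exhausted})\le1/10 .$$

Now also condition on $u_i$, on the samples of $U_i$, and on all other keys and their samples. Stop the continuation, in addition, just before $u_i$ would become exhausted. With exact keys, this run learns nothing about $v_i$. With noisy keys, it sees at most $c_0\tau^2$ samples from $\nu_{v_i}$, which amount to at most $c_0n\tau^2$ measurements.

Each of its at most $P$ probes has $y_i$ within $4r$ of at most one codeword. By Lemma A.1 in dimension $n$, it hits $i$ with probability at most $1/20+P2^{-n}\le1/10$. Adding the two bounds proves the claim.

**Step 3: Summation.** The expected number of cheap stages is at most $K/5$. A winning run with $J\le KN_0/2$ has at least $K/2$ cheap stages. Markov's inequality gives $\Pr(\text{win})\le2/5$. ∎

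### C. Proofs of the Lower Bounds

**Scaling.** Define

$$\mathcal L(\theta;\xi)=\frac{\Delta}{C_1K}\,f\big(\theta\sqrt{LK/\Delta};\xi\big).\tag{3}$$

By Lemma A.2, this loss satisfies Assumption IV.1, and its gradient noise is at most $\tau\sqrt{L\Delta/K}$. Whenever Proposition A.4 applies, averaging over the hidden data gives a fixed instance with error at least $cL\Delta/K$.

For a noise budget $\sigma>0$, choose

$$K=\min\Big\{T+2,\ \Big\lceil\sqrt{2JL\Delta/(c_0d\sigma^2)}\,\Big\rceil\Big\},\qquad \tau=\sigma\sqrt{K/(L\Delta)} .$$

In the frozen mode, choose $K=\min\{T+2,\lceil2J/(c_0d\tau^2)\rceil\}$. Both choices meet the numerical condition of Proposition A.4. They give, respectively, the lower bounds

$$c\min\{L\Delta,\ \sigma\sqrt{dL\Delta/J}\}\qquad\text{and}\qquad c\min\{L\Delta,\ dL\Delta/J\}.\tag{4}$$

**Proof of Theorem IV.3(b) and (c).** Take $P=T(2Q+1)+1$, so $n=O(\log 2TQ)$. We place the variables in three ways, each time using one noisy mode and the frozen mode. Terms with a zero noise budget need no proof.

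*Placement 1: everything on the server.* The loss ignores $\theta_c$. Take $d=n$, exact keys and $\sigma=\sigma_s$. Full gradients cost $J=Td$ measurements, and (i) holds. By (4),

$$\mathcal R\ge c\min\{L\Delta,\ L\Delta/T+\sigma_s\sqrt{L\Delta/T}\}.$$

This proves (b) when $d_c<8$, since then $\kappa\le8$.

*Placement 2: only $x$ on the client.* Take $d=d_c\ge8$, noisy keys and $\sigma=\min\{\sigma_c,\sigma_s\}$. Each query needs one measurement, so $J=T(2Q+1)$ and (ii) holds. By (4),

$$\mathcal R\ge c\min\Big\{L\Delta,\ \frac{d_cL\Delta}{TQ}+\sigma\sqrt{\frac{d_cL\Delta}{TQ}}\Big\}.$$

Together with Placement 1, this proves (b).

*Placement 3: $a$ and $x$ on the client.* If $d_c\ge2n$, take $d=d_c-n$, exact keys and $\sigma=\sigma_c$. By Lemma A.2, the server gradient has no noise. A round needs at most $\min\{2Q+1,d\}$ measurements, so we may take $J$ with $d/J\ge c\kappa/T$. Condition (i) holds. Combining (4) with Placement 1 proves (c). ∎

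**Proof of Theorem IV.4.** Use Placement 3 with $T=M$ and $P=M+1$. The activation is $h=(a,h_1,h_2)$, of width $2n+1$, and the server function is $S$, both scaled as in (3).

A client call is simulated by the probe $(a,x,0)$ with one measurement. A server call at $(a,h_1,h_2,y)$ is simulated by the probe $(a,0,y)$ with no measurement. Thus there are at most $J$ measurements. Since $d\ge d_c/2\ge n$, the bounds (4) give the result. ∎

**Proof of the lower bound in Theorem IV.5.** Replace $L$ by $L/(1+\tau)$ in (3). Every mini-batch loss is then $L$-smooth. Choose

$$\tau^3=\frac{J\sigma^2}{dL\Delta},\qquad K=\Big\lceil\frac{2J}{c_0d\tau^2}\Big\rceil .$$

The squared noise is at most $\tau L\Delta/K\le\sigma^2$. In Placements 1 and 2, both $\tau$ and $K$ grow as $T^{1/3}$, so $K\le T+2$ for large $T$. The error is then at least

$$\frac{cL\Delta}{\tau K}\ge c\,(L\Delta\sigma d/J)^{2/3}.$$

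Placement 1 has $\sigma d/J=\sigma_s/T$. For $d_c\ge8$, Placement 2 has $\sigma d/J\ge\sigma_cd_c/(3QT)$. Since $\sigma_c\le\sigma_s$, these bounds give the claim. For $d_c<8$, Placement 1 suffices. ∎

**Proof of Corollary IV.6.** Use the frozen mode with $K=\lfloor cL\Delta/\epsilon^2\rfloor$, where $c$ is small enough that $\|\nabla F\|\ge r$ implies $\|\nabla\mathcal L\|>\epsilon$. Consider the budget $J=\lfloor c_0\tau^2Km/4\rfloor$, with $T=J$ and $P=J+1$.

Then $n=O(\log m)$. The hypotheses ensure that $K\le T$ and $d:=m-(K+1)n\ge\max\{m/2,n\}$, so all variables fit in $\mathbb R^m$.

A call with $k$ directions needs $k+1$ measurements: $\rho(x)$, and the images under $\rho'(x)$ of the $x$-parts of those directions. By Proposition A.4, the algorithm fails with probability at least $1/2$ on some instance. ∎

**Remark 4 (Finite datasets).** The formulation in [1] uses a finite dataset, and the lower bounds hold there too. Draw a sufficiently large finite set of mini-batches from the law above. With probability arbitrarily close to one, its means lie within $r$ of the codewords, which is all that Lemmas A.2 and A.3 require. Also, $T$ uniform draws from it are distinct with probability arbitrarily close to one, so the transcript law changes arbitrarily little.

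### D. Proofs of the Upper Bounds

**Proof of Theorem IV.3(a).** Put $\epsilon_\mu=\mu Ld_c^{3/2}$. The difference quotient in Definition 2 equals

$$\delta(z)=\langle\nabla_c\mathcal L(\theta),z\rangle+E(z)+H(z;\xi),\qquad |E(z)|\le L\mu\|z\|^2/2,$$

where $H$ is the difference quotient of $\mathcal L(\cdot;\xi)-\mathcal L$. The function $H$ has mean zero over $\xi$. As a function of $z$, it is odd and $\sigma_c$-Lipschitz.

As in [14], Gaussian concentration gives $\mathbb E_zH^4\le C\sigma_c^4$. Gaussian integration by parts gives $\|\mathbb E_z[Hz]\|\le\sigma_c$. Hence

$$\begin{aligned}\|\mathbb E_z[\delta z]\|^2&\le C(\|\nabla_c\mathcal L\|^2+\sigma_c^2+\epsilon_\mu^2),\\ \mathbb E_z\|\delta z\|^2&\le Cd_c(\|\nabla_c\mathcal L\|^2+\sigma_c^2)+C\epsilon_\mu^2 .\end{aligned}$$

The $Q$ summands are independent conditionally on $\xi$. It follows that

$$\|\mathbb EG-\nabla\mathcal L\|\le C\epsilon_\mu,\qquad \mathbb E\|G\|^2\le C(\kappa\|\nabla\mathcal L\|^2+\kappa\sigma_c^2+\sigma_s^2+\epsilon_\mu^2).$$

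For $\eta\le c/(\kappa L)$, smoothness yields

$$\mathbb E\mathcal L(\theta^{t+1})\le\mathbb E\mathcal L(\theta^t)-\frac\eta4\mathbb E\|\nabla\mathcal L(\theta^t)\|^2+CL\eta^2(\kappa\sigma_c^2+\sigma_s^2)+C\eta\epsilon_\mu^2 .$$

Sum over $0\le t<T$, and choose

$$\eta=\min\Big\{\frac{c}{\kappa L},\ \sqrt{\frac{\Delta}{LT(\kappa\sigma_c^2+\sigma_s^2)}}\Big\},\qquad \epsilon_\mu^2\le\frac{L\Delta}{T}.$$

This gives the second entry of the minimum in $\Phi$. The first follows from $\|\nabla\mathcal L(0)\|^2\le2L\Delta$. ∎

**Proof of the upper bound in Theorem IV.5.** Index the two blocks by $\iota\in\{c,s\}$, and put $\kappa_c=\kappa$ and $\kappa_s=1$. Let $G^0$ be the estimator $G$ with exact directional derivatives in place of difference quotients. It is unbiased. Since $\mathbb E\|Q^{-1}\sum_lz_lz_l^\top v\|^2\le2\kappa\|v\|^2$, it satisfies

$$\begin{aligned}\mathbb E\|G^0_\iota(\theta)-\nabla_\iota\mathcal L(\theta)\|^2&\le C\kappa_\iota(\sigma_\iota^2+\|\nabla\mathcal L(\theta)\|^2),\\ \mathbb E\|G^0_\iota(\theta)-G^0_\iota(\theta')\|^2&\le C\kappa_\iota L^2\|\theta-\theta'\|^2 .\end{aligned}$$

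In the second line, both evaluations share the mini-batch and the perturbations. Smoothness of the mini-batch losses also gives $\mathbb E\|G-G^0\|^2\le C\epsilon_\mu^2$.

Let $m^0$ be the average of $\lfloor T/2\rfloor$ independent estimates at $0$. For $\lfloor T/4\rfloor$ steps, set $\theta^t=\theta^{t-1}-\eta m^{t-1}$ and

$$m_\iota^t=G_\iota(\theta^t)+(1-\gamma_\iota)\big(m_\iota^{t-1}-G_\iota(\theta^{t-1})\big),\qquad \gamma_\iota=C_2\kappa_\iota L^2\eta^2 .$$

Each step uses two rounds, with one fresh mini-batch and shared perturbations.

Write $e^t=m^t-\nabla\mathcal L(\theta^t)$. The recursion is linear in the estimates. Along the actual iterates, the differences $G-G^0$ therefore contribute at most $C\epsilon_\mu/\gamma_c$ to the root mean square of $e^t$. We choose $\mu$ so that this contribution is at most $1/T$. The remaining part $\tilde e^t$ satisfies

$$\begin{aligned}\mathbb E\|\tilde e_\iota^t\|^2\le{}&(1-\gamma_\iota)\mathbb E\|\tilde e_\iota^{t-1}\|^2+C\gamma_\iota^2\kappa_\iota\big(\sigma_\iota^2+\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\big)\\&+C\kappa_\iota L^2\eta^2\,\mathbb E\|m^{t-1}\|^2 .\end{aligned}\tag{5}$$

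For $\eta\le1/(2L)$, smoothness gives

$$\sum_t\mathbb E\big(\|\nabla\mathcal L(\theta^t)\|^2+\tfrac12\|m^t\|^2\big)\le\frac{2\Delta}{\eta}+\sum_t\mathbb E\|e^t\|^2 .\tag{6}$$

Take $\eta^3=\Delta/(L^2T(\kappa\sigma_c+\sigma_s)^2)$. Divide (5) by $\gamma_\iota$, sum it, and substitute into (6). A large universal $C_2$ absorbs the terms in $\|m^t\|^2$. For large $T$, each $\gamma_\iota\kappa_\iota$ is small enough to absorb the gradient terms.

Since $\mathbb E\|\tilde e^0\|^2=O(1/T)$ and $\gamma_\iota$ has order $T^{-2/3}$, a uniformly random iterate has error at most

$$\frac{C\Delta}{\eta T}+CL^2\eta^2(\kappa\sigma_c+\sigma_s)^2+O(T^{-4/3}).$$

The last constant depends only on the fixed parameters. For large $T$, this is the stated rate. ∎

## References

[1] A. Lnu, Z. Li, D. Liang, C. Huang, R. Li, and H. Yang, "HOSL: Hybrid-order split learning for memory-constrained edge training," arXiv:2601.10940, 2026.

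[2] Q. Chen, X. Wu, Y. Wang, and X. Chen, "HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation," arXiv:2603.14773, 2026.

[3] Z. Kou, Z. Chen, J. Yang, and C. Shen, "Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning," arXiv:2601.09076, 2026.

[4] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[5] H. Zhang et al., "Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls," arXiv:2610.00275, 2026.

[6] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

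[8] Y. Dorn et al., "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[11] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[12] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[13] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," in *NIPS*, 2004.

[14] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *J. Mach. Learn. Res.*, 2017.

[15] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.
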